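\documentclass[preprint,sort&compress,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\Proof{\noindent{\bf Proof.}~}
\def\qed{\hfill$\square$\smallskip}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\K{\mathbb{K}}
\def\HH{\mathbb{H}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Nonexistence of Closed-Form Characteristic Equations for Higher Moments of Cooperative Linear Stochastic Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$-dimensional linear It\^o equations with cooperative coefficients, one delay in the drift, and an independent undelayed multiplicative noise in each component. For integers $p\ge1$, we determine when the growth exponent of the $p^{\rm th}$ moment, as a function of the coefficients, is given by finitely many elementary equations. This happens if and only if $p\le2$ or $N=1$. In every other case we prove more: on no open set of cooperative coefficients is the exponent, or the boundary of the region of moment boundedness, given by a nontrivial equation built from algebraic functions and arbitrary analytic functions of fewer than $\min\{N,p-1\}$ variables. Hence no finite list of analytic special functions yields characteristic equations for all moments in all dimensions.
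\end{abstract}

\end{frontmatter}

\section{Introduction}

The stability of a linear delay differential equation can be read from the roots of one explicit function. Much work has gone into finding a comparable characteristic function for the moments of linear stochastic delay equations (see \cite{Mackey95,LeiM,WLL}, and \cite{Mao,Mohammed} for the general theory).

This paper concerns the It\^o equation
\begin{equation}\label{sdde}
dx_i(t)=\sum_{j=1}^N\big[a_i^jx_j(t)+b_i^jx_j(t-1)\big]dt+\big[\mu_i+\sigma_ix_i(t)\big]dW_i,\quad 1\le i\le N,
\end{equation}
with independent Wiener processes $W_i$ and a continuous initial function $\phi$. It is the equation with decoupled noise of Wang, Li and Lei \cite{WLL}, in the case where the noise is diagonal and undelayed. A characteristic function for their general equation gives one for \eqref{sdde} by restriction. Put $A=(a_i^j)$, $B=(b_i^j)$ and $c=(A,B,\sigma)$. We work on the convex open set of \emph{cooperative} coefficients
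\[
\Omega_N=\{c:\ a_i^j>0\ (i\ne j),\ \ b_i^j>0,\ \ \sigma_i>0\}.
\]
For $c\in\Omega_N$, $\mu=0$, $\phi>0$ and an integer $p\ge1$, the limit
\begin{equation}\label{beta}
\beta_p(c)=\lim_{t\to\infty}\frac1t\log E\|x(t)\|^p
\end{equation}
exists. For $p\ge2$ and any $\mu$, the $p^{\rm th}$ moment is bounded if $\beta_p<0$ and unbounded if $\beta_p>0$. All that we ask of a characteristic equation is that $\beta_p$ be one of its roots.

The second moment is well understood. Lei and Mackey \cite{LeiM} obtained a characteristic function for scalar equations. It was extended to systems in \cite{WLL}, where it is written through one-dimensional Fourier integrals. Exact criteria for scalar functional equations are given in \cite{AMR,AL}. More recently, Iklodi and Dankowicz \cite{ID} found algebraic conditions for second moment stability boundaries, and Appleby and Tai \cite{AT} found an elementary characteristic determinant for systems delayed only in the diffusion. For higher moments there are sufficient conditions of Lyapunov type \cite{Mao} and equivalences with the stability of numerical schemes \cite{Bao}. We know of no characteristic equation for them, and of no earlier obstruction to one. The two limiting cases suggest none: $\beta_p$ is algebraic when there is no delay, and $\beta_p=p\beta_1$ when there is no noise.

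We show that the answer depends on the number
\[
m=\min\{N,p-1\}.
\]
If $m\le1$, then $\beta_p$ is determined on $\Omega_N$ by finitely many elementary equations. If $m\ge2$, then on no open subset of $\Omega_N$ can $\beta_p$ be obtained from algebraic functions and \emph{arbitrary} analytic functions of $m-1$ variables by finitely many compositions, differentiations and nonsingular implicit definitions. No nontrivial equation built in this way describes a piece of the boundary $\{\beta_p=0\}$ either. Thus the exponential, Gamma and zeta functions, with all other analytic functions of one variable, do not suffice for the third or fourth moment of a $2$-dimensional system. For $N\ge3$ and $p\ge4$, adding Fourier integrals of the kind used in \cite{WLL} does not help.

The proof combines two effects. Multiplicative noise makes the factors of a moment enter and leave a delayed component at nearly the same times. Inside that component they diffuse on a circle whose length is the delay, as in the space--time picture of long delays \cite{GP}. A group of $q$ factors therefore produces a sum over a lattice of rank $q-1$. For $q\ge3$ the lengths of the lattice vectors span an infinite-dimensional space over $\mathbb Q$, and this is the source of the obstruction. Measuring superpositions by counting derivatives goes back to Hilbert \cite{Hilbert} and Ostrowski \cite{Ostrowski}; see also Kolchin \cite{Kolchin}. The linearization argument for Dirichlet series in Appendix C is Ostrowski's.

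Section 2 defines the classes of closed-form functions. Section 3 constructs $\beta_p$, relates it to boundedness (Theorem \ref{Thm-beta}), and treats the solvable cases by adapting known methods. Section 4 contains the main result (Theorem \ref{Thm-main}) and the resulting classification (Theorem \ref{Thm-class}). Three lemmas are proved in the appendices.

\section{Preliminaries}

Analytic functions are defined on connected open sets, and real analytic functions are identified with their local holomorphic extensions. The letters $C$ and $\delta$ denote positive constants that may change from line to line.

\begin{definition}\label{Def-F}
For an analytic function $f$ of any number of variables, let $t_n(f)$ be the transcendence degree over $\C$ of the field generated by its partial derivatives of orders $0,\dots,n$. For an integer $r\ge0$, we write $f\in\F_r$ if $t_n(f)=O(n^r)$.
\end{definition}

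These classes increase with $r$. The next lemma shows that they contain the formulas described in the Introduction.

\begin{lemma}\label{Lem-F}
\begin{enumerate}
\item[\textnormal{(i)}] $\F_r$ contains all algebraic functions, the exponential function, and all analytic functions of at most $r$ variables.
\item[\textnormal{(ii)}] $\F_r$ is closed under composition, differentiation and analytic continuation. If $H_1,\dots,H_k\in\F_r$ and $u(c)\in\C^k$ is an analytic solution of $H(u,c)=0$ with $\det\partial_uH\ne0$, then each $u_j\in\F_r$.
\item[\textnormal{(iii)}] If $0\not\equiv H\in\F_r$, $f$ is analytic and $H(f(c),c)\equiv0$, then $f\in\F_r$.
\item[\textnormal{(iv)}] Let $f(c)=\int_{\C^r}R(c,w)\,\nu(dw)$, with $R$ rational and $\nu$ a fixed measure. If $f$ is analytic and may be differentiated under the integral sign, then $f\in\F_r$.
\item[\textnormal{(v)}] If $f\in\F_r$, then its derivatives with respect to any chosen $r+1$ variables satisfy a nontrivial polynomial relation with constant coefficients.
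\end{enumerate}
\end{lemma}

\Proof
(i) For algebraic functions and the exponential, $t_n$ is bounded. A function of $r$ variables has $\binom{n+r}{r}$ derivatives of order at most $n$.

(ii) Polynomial relations among derivatives survive continuation and substitution. The derivatives of $f\circ g$ up to order $n$ are polynomials in $(\partial^\kappa f)\circ g$ and $\partial^\kappa g_j$, $|\kappa|\le n$. The derivatives of $u$ of orders $1,\dots,n$ are rational in $(\partial^\kappa H_j)(u(c),c)$, $|\kappa|\le n$. Finally, $t_n(\partial_jf)\le t_{n+1}(f)$.

(iii) Write $H=H(\lambda,c)$. Since $H\not\equiv0$, there is a least $k\ge1$ with $(\partial_\lambda^kH)(f(c),c)\not\equiv0$. Apply (ii) to $\partial_\lambda^{k-1}H$ near a point where this function is nonzero, and continue analytically.

(iv) Let $R_0$ be the denominator of $R$. For $|\kappa|\le n$, the function $R_0^{n+1}\partial_c^\kappa R$ is a polynomial of degree $O(n)$ in $w$. So the $\partial_c^\kappa R$ span a space of dimension $O(n^r)$ over $\C(c)$, and linear relations over $\C(c)$ survive integration.

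(v) For large $n$ we have $\binom{n+r+1}{r+1}>t_n(f)$.
\qed

In particular, elementary functions lie in $\F_0$. So do the entries of the matrix exponential, by diagonalization and continuation. The Fourier integrals of \cite{WLL} lie in $\F_2$: apply (iv) with $w=(\omega,e^{i\omega})$, regarding $e^{-\lambda}$ at first as a separate parameter.

We shall pass to limits in differential equations. Let $\PP_n$ be the class of holomorphic functions whose derivatives of order at most $n$ satisfy a nontrivial polynomial relation of degree at most $n$ with constant coefficients.

\begin{lemma}\label{Lem-P}
The class $\PP_n$ is preserved by analytic continuation, multiplication by nonzero constants, invertible affine changes of the variables, and locally uniform limits.
\end{lemma}

\Proof
Only the last assertion needs proof. Normalize the coefficient vectors of the relations to have length one, and take a convergent subsequence. All derivatives converge, so the limiting polynomial, which is nonzero, gives a relation for the limit function.
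\qed

\section{Moments of linear stochastic delay differential equations}

\subsection{Moment exponents and boundedness}

We use the notion of boundedness from \cite{WLL}.

\begin{definition}
For $p\ge2$, the $p^{\rm th}$ moment of \eqref{sdde} is bounded if $\sup_{t\ge0}E\|x(t)-Ex(t)\|^p<\infty$ for every initial function. Otherwise it is unbounded.
\end{definition}

Let $\K=\{1,\dots,N\}\times[-1,0]$, so that initial functions belong to $C(\K)$, with the supremum norm. Put $h_i(t)=(a_i^i-\sigma_i^2/2)t+\sigma_iW_i(t)$. For $\mu=0$, equation \eqref{sdde} is equivalent to
\begin{equation}\label{volterra}
e^{-h_i(t)}x_i(t)=\phi_i(0)+\int_0^te^{-h_i(s)}\Big(\sum_{j\ne i}a_i^jx_j(s)+\sum_jb_i^jx_j(s-1)\Big)ds.
\end{equation}
This can be solved pathwise, also for complex $c$. It defines a random operator $\Phi_t:\phi\mapsto x(t+\cdot)$ on $C(\K)$. Applying $\Phi_t$ in each of $p$ variables, we define
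\[
T_t=E\,\Phi_t^{\otimes p}\quad\text{on }C(\K^p).
\]
Thus $T_t\phi^{\otimes p}$ is the $p$-point correlation function of the solution segment at time $t$.

\begin{lemma}\label{Lem-T}
The operators $T_t$ form a semigroup, depend holomorphically on $c$, and are compact for $t\ge1$.
\end{lemma}

\Proof
By Picard iteration, $\Phi_t$ is entire in $c$ and norm continuous in the path $W$. For $t\ge1$ it is compact by the Arzel\`a--Ascoli theorem, and so is $\Phi_t^{\otimes p}$. In \eqref{volterra}, replace $h_i$ by $\Re h_i$, the other coefficients by their moduli, and $\phi$ by $1$. The resulting solution dominates all solutions with $\|\phi\|\le1$. It solves a real equation of the form \eqref{sdde}, so the standard moment estimates \cite{Mao} show that $E\|\Phi_t\|^p$ is locally bounded in $c$. Hence compactness and holomorphy pass to the expectation. The semigroup property follows from the independence of the increments of $W$.
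\qed

Call an eigenvalue \emph{dominant} if it is algebraically simple and the rest of the spectrum lies in a disc about $0$ of smaller radius than its modulus. A dominant eigenvalue of $T_2$ stays dominant under small changes of $c$, and it and its spectral projection are holomorphic in $c$ \cite{Kato}. Whenever $T_2$ has a positive dominant eigenvalue, we denote it by $e^{2\beta_p}$.

\begin{theorem}\label{Thm-beta}
The function $\beta_p$ is defined and analytic on $\Omega_N$, satisfies \eqref{beta}, and obeys
\begin{equation}\label{gauge}
\beta_p(A+\lambda I,e^\lambda B,\sigma)=\beta_p(A,B,\sigma)+p\lambda,\qquad\lambda\in\R.
\end{equation}
For $p\ge2$ and any $\mu$, the $p^{\rm th}$ moment is bounded if $\beta_p<0$ and unbounded if $\beta_p>0$.
\end{theorem}

\Proof
If $0\le\phi\not\equiv0$, then \eqref{volterra} gives $x_i(t)>0$ for $t\ge1$. So the measures representing $\Phi_2$ have full support, and $T_2$ maps nonzero nonnegative functions to strictly positive ones. By the Krein--Rutman theorem \cite{Deimling}, a compact operator with this property has a positive dominant eigenvalue, with an eigenfunction $\psi>0$. Simplicity and the semigroup property give $T_t\psi=e^{\beta_pt}\psi$. Therefore
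\begin{equation}\label{twosided}
C^{-1}e^{\beta_pt}\le T_t1\le Ce^{\beta_pt},
\end{equation}
which proves \eqref{beta}. Replacing $x(t)$ by $e^{\lambda t}x(t)$ gives \eqref{gauge}.

Let $\beta_p<0$. Write $\Phi_{s,t}$ for the homogeneous solution operator from time $s$ to time $t$. Let $\xi_{s,t}$ be the segment at time $t$ of the solution of \eqref{sdde} started from zero at time $s$. With $n=\lfloor t\rfloor$,
\[
x(t+\cdot)=\Phi_{0,t}\phi+\sum_{k=1}^n\Phi_{k,t}\xi_{k-1,k}+\xi_{n,t}.
\]
Pointwise, $|\Phi_{k,t}\xi_{k-1,k}|\le\|\xi_{k-1,k}\|\,\Phi_{k,t}1$, and the two factors are independent. By \eqref{twosided} and Minkowski's inequality, $E\|x(t)\|^p$ is bounded.

Let $\beta_p>0$, and suppose that the $p^{\rm th}$ moment is bounded. The difference $x$ of the solutions with initial functions $1$ and $0$ solves the homogeneous equation and has a bounded centered $p^{\rm th}$ moment. Since $Ex_1(t)^p\to\infty$, we must have $Ex_1(t)\to\infty$. If $X$ is the fundamental matrix of the drift, variation of constants and It\^o's isometry give
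\[
\mathrm{Var}\,x_1(t)\ge\sigma_1^2\int_0^tX_1^1(t-s)^2\,(Ex_1(s))^2ds\to\infty,
\]
a contradiction.
\qed

\subsection{First and second moments}

The mean solves the deterministic equation, so $\beta_1$ is a root of $\det(\lambda I-A-Be^{-\lambda})$. For $p=2$ we use the classical reflection argument for covariances and delay Lyapunov matrices \cite{KM,Kharitonov}. It is included to complete the classification, and is not claimed as new.

Given $N\times N$ matrices $P(0)$ and $Q(0)$, solve
\begin{equation}\label{PQ}
P'=AP+BQ,\qquad Q'=\lambda Q-QA^T-e^{-\lambda}PB^T
\end{equation}
on $[0,1]$. Let $H_2(\lambda,c)$ be the determinant of the following linear system for $(P(0),Q(0))$:
\begin{equation}\label{PQbc}
\begin{aligned}
\lambda P(0)&=AP(0)+P(0)A^T+BQ(0)+e^{-\lambda}P(1)B^T+\mathrm{diag}\big(\sigma_i^2P_{ii}(0)\big),\\
Q(1)&=P(0).
\end{aligned}
\end{equation}

\begin{proposition}\label{Prop-two}
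We have $0\not\equiv H_2\in\F_0$, and $H_2(\beta_2(c),c)=0$ on $\Omega_N$.
\end{proposition}

\Proof
System \eqref{PQ} is solved by a matrix exponential, so $H_2\in\F_0$. For $B=0$, system \eqref{PQbc} is block triangular and is invertible for large $\lambda$. Hence $H_2\not\equiv0$.

For two homogeneous solutions $x,\tilde x$, put $M(t_1,t_2)=E\,x(t_1)\tilde x(t_2)^T$. At positive times It\^o's formula gives
\begin{align*}
\partial_1M(t_1,t_2)&=AM(t_1,t_2)+BM(t_1-1,t_2)\qquad(t_1>t_2),\\
\partial_2M(t_1,t_2)&=M(t_1,t_2)A^T+M(t_1,t_2-1)B^T\qquad(t_2>t_1).
\end{align*}
The derivative of $M(t,t)$ is the sum of the two right-hand sides and $\mathrm{diag}(\sigma_i^2M_{ii})$. In integrated form these identities extend, by linearity and density, to the function $M(t+\cdot,t+\cdot)=T_t\psi$, where $\psi$ is the positive eigenfunction. This function satisfies $M(t_1+t,t_2+t)=e^{\lambda t}M(t_1,t_2)$ with $\lambda=\beta_2$. Hence
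\[
P(s)=M(s,0),\qquad Q(s)=M(s-1,0)=e^{\lambda(s-1)}M(0,1-s)
\]
is a nonzero solution of \eqref{PQ} and \eqref{PQbc}.
\qed

\subsection{Scalar equations}

Let $N=1$, with coefficients $a$, $b>0$ and $\sigma>0$. The method of steps turns the homogeneous equation into the O'Connell--Yor polymer \cite{OY} wound on a cylinder. Moments of such polymers are accessible by the Bethe ansatz \cite{LL,BD,BC}. We combine that ansatz with the convexity argument of \cite{YY}.

\begin{proposition}\label{Prop-scalar}
For each integer $p\ge1$, the system
\begin{equation}\label{bethe}
(k_i-a)e^{k_i}=b\prod_{j\ne i}\frac{k_i-k_j+\sigma^2}{k_i-k_j-\sigma^2},\qquad1\le i\le p,
\end{equation}
has exactly one real solution with $k_p>a$ and $k_i-k_{i+1}>\sigma^2$ for $i<p$. This solution is nonsingular, and $\beta_p=k_1+\dots+k_p$.
\end{proposition}

\Proof
In the stated convex region, \eqref{bethe} says that the gradient of
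\[
\sum_i\int_a^{k_i}\Big(v+\log\frac{v-a}{b}\Big)dv+\sum_{i<j}\int_{\sigma^2}^{k_i-k_j}\log\frac{v-\sigma^2}{v+\sigma^2}\,dv
\]
vanishes. This function is continuous on the closure of the region, and its Hessian is at least $I$. Its slope from a boundary point toward an interior point is $-\infty$. So it has exactly one critical point, which is nondegenerate.

For $t_1\ge\dots\ge t_p\ge t_1-1$, define
\[
M(t_1,\dots,t_p)=\sum_{\pi\in S_p}w_\pi\,e^{\sum_ik_{\pi(i)}t_i},\qquad
w_\pi=\prod_{i<j}\Big(1-\frac{\sigma^2}{k_{\pi(i)}-k_{\pi(j)}}\Big)>0,
\]
and extend $M$ symmetrically. Pairing permutations that differ in positions $i,i+1$ gives $(\partial_{i+1}-\partial_i)M=\sigma^2M$ on $t_i=t_{i+1}$. Comparing $w_\pi$ with the weight of $(\pi(2),\dots,\pi(p),\pi(1))$ and using \eqref{bethe} gives
\[
\partial_1M=aM+bM(t_2,\dots,t_p,t_1-1).
\]
Consequently, when $t_1=\dots=t_n=t$ exceeds all the other times,
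\begin{equation}\label{hier}
\frac{dM}{dt}=\Big(na+\binom n2\sigma^2\Big)M+nb\,M(t_2,\dots,t_p,t-1).
\end{equation}
By It\^o's formula, $E\prod_ix(t_i)$ also satisfies \eqref{hier} for $t>0$. By polarization and density, so does the evolution under $T_t$ of any symmetric function.

A continuous symmetric solution of \eqref{hier} is determined by its values on $[-1,0]^p$. To see this, integrate along the path $s\mapsto(\min\{t_i,s\})_{i\le p}$ and apply Gronwall's inequality. Thus the restriction of $M$ to $[-1,0]^p$ is a positive eigenfunction of $T_t$ with eigenvalue $e^{t\sum k_i}$. Now \eqref{twosided} gives $\sum k_i=\beta_p$.
\qed

\section{Higher moments of systems}

\begin{theorem}\label{Thm-main}
Let $N\ge2$ and $p\ge3$ be integers, let $m=\min\{N,p-1\}$, and let $c_0\in\Omega_N$.
\begin{enumerate}
\item[\textnormal{(i)}] The restriction of $\beta_p$ to a neighborhood of $c_0$ is never in $\F_{m-1}$. In particular, it is not a component of a nonsingular solution of finitely many equations in $\F_{m-1}$.
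\item[\textnormal{(ii)}] If $H\in\F_{m-1}$ is analytic near $(\beta_p(c_0),c_0)$ and $H(\beta_p(c),c)=0$ for all $c$ near $c_0$, then $H\equiv0$.
\item[\textnormal{(iii)}] Suppose $\beta_p(c_0)=0$. If $H\in\F_{m-1}$ is analytic near $c_0$ and vanishes on $\{\beta_p=0\}$ near $c_0$, then $H\equiv0$.
\end{enumerate}
\end{theorem}

The proof rests on four lemmas. For the rest of the paper we put
\[
q=m+1,\qquad d=q-3,
\]
so that $3\le q\le p$ and $d+2\le N$. The reader may keep in mind the case $N=2$, where $q=3$ and $d=0$.

\subsection{A weakly coupled equation}

For positive $a$, $\theta$ and $y=(y_0,\dots,y_d)$, and small $\varepsilon\ge0$, consider
\begin{equation}\label{test}
\left\{\begin{aligned}
dx_1&=(ax_1+\varepsilon x_{d+2})\,dt+\sqrt{2y_0}\,x_1\,dW_1,\\
x_2'(t)&=\theta\big(x_1(t)-x_2(t)+x_2(t-1)\big),\\
x_{k+2}'&=y_k(x_{k+1}-x_{k+2})\qquad(1\le k\le d),\\
x_i'&=0\qquad(d+2<i\le N).
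\end{aligned}\right.
\end{equation}
Its coefficients lie in the closure of $\Omega_N$. Take the initial function with $\phi_1=1$ and all other components zero. Then
\[
x_{d+2}(t)=\int_0^tG(t-s)x_1(s)\,ds,\qquad G(t)\,dt=\nu_\theta*f_y .
\]
Here $f_y$ is the convolution of the measures $y_ke^{-y_kt}dt$ on $[0,\infty)$, $1\le k\le d$, and is the unit mass at $0$ if $d=0$. The measure $\nu_\theta$ has Laplace transform $\theta/(z+\theta-\theta e^{-z})$. Expanding this in a geometric series gives
\begin{equation}\label{renewal}
\nu_\theta=\sum_{n\ge0}\mathrm{Law}\,(n+\Gamma_{n+1}/\theta),
\end{equation}
where the $\Gamma_n$ are the partial sums of independent standard exponential variables. The points $n+\Gamma_{n+1}/\theta$ are more than one unit apart, so
\begin{equation}\label{unit}
\nu_\theta([t,t+1])\le1\quad\text{for all $t$ and $\theta$}.
\end{equation}

Put $V(j)=ja+j(j-1)y_0$, so that $Ee^{jh_1(t)}=e^{V(j)t}$. We replace the parameter $a$ by $\alpha=q\big(a+(2p-1-q)y_0\big)$. Then
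\begin{equation}\label{U}
U(j):=V(p-j)-V(p)=-y_0\,j(q-j)-\alpha j/q.
\end{equation}

Consider intervals $I_j=[s_j,s_j+\tau_j]$, $1\le j\le n$. Let $J(t)$ be the number of them that contain $t$, and let $\ell$ be the length of their union. Let $\chi$ be the number of ways to color them with $p$ colors so that intersecting intervals have different colors. Define
\begin{equation}\label{kappa}
\kappa_n(z)=\frac1{n!}\int\chi\,\exp\Big(\int_\R U(J(t))\,dt-z\ell\Big)\prod_{j=1}^nG(\tau_j)\,ds_2\cdots ds_n\,d\tau,
\end{equation}
where the integral is over configurations with $s_1=0$ and connected union.

\begin{lemma}\label{Lem-exp}
For \eqref{test} with $\varepsilon=0$, the number $e^{2V(p)}$ is a dominant eigenvalue of $T_2$. In the expansion $\beta_p=V(p)+\sum_{n\ge1}\gamma_n(\alpha,y,\theta)\varepsilon^n$ we have
\begin{equation}\label{gammaq}
\gamma_q=\kappa_q(0)+\Pi,
\end{equation}
where $\Pi$ is a fixed polynomial in the numbers $\kappa_n^{(k)}(0)$ with $n<q$ and $0\le k<q$.
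\end{lemma}

\Proof
Split $C(\K)$ into the first component and the remaining ones. For $\varepsilon=0$ the operator $\Phi_2$ is block triangular. Its first diagonal block is $\phi\mapsto\phi(0)e^{h_1(2+\cdot)}$. The second is deterministic, positive and fixes the function $1$, so it has norm one. Hence $T_2$ is block triangular, and a diagonal block with $j$ factors in the first component has spectral radius at most $e^{2V(j)}$. The block with $j=p$ has rank one and eigenvalue $e^{2V(p)}$. Since $V(0)<\dots<V(p)$, the first assertion follows.

Iterating the equation for $x_1$, we obtain
\[
x_1(t)=e^{h_1(t)}\sum_{n\ge0}\varepsilon^n\int\prod_{j=1}^nG(t_j-s_j)\,e^{h_1(s_j)-h_1(t_j)}\,ds_j\,dt_j,
\]
with integration over $0<s_1<t_1<\dots<s_n<t_n<t$. The $p^{\rm th}$ power is a sum over colored intervals in $[0,t]$. By independence of increments, the expectation of its exponential factor is $\exp\int_0^tV(p-J(s))\,ds$. After division by $e^{V(p)t}$, the weight factorizes over the connected components of the union of the intervals. So the function $Z(t)=e^{-V(p)t}Ex_1(t)^p$ is nondecreasing, and for $z>0$
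\begin{equation}\label{LZ}
\int_0^\infty e^{-zt}Z(t)\,dt=\sum_{k\ge0}\frac{\kappa(z,\varepsilon)^k}{z^{k+1}},\qquad\kappa(z,\varepsilon)=\sum_{n\ge1}\kappa_n(z)\varepsilon^n.
\end{equation}
All terms here are nonnegative.

If $\chi\ne0$, then $J\le p$ and $U(J)\le-aJ$. For given $\tau$, put $L=\sum\tau_j\ge\ell$. The admissible $(s_2,\dots,s_n)$ have volume at most $nL^{n-1}\le n!\,(4/a)^{n-1}e^{aL/4}$. Thus, for $\Re z>-a/2$,
\[
|\kappa_n(z)|\le p^n(4/a)^{n-1}\Big(\int_0^\infty G(t)e^{-at/4}dt\Big)^n.
\]
Hence $\kappa$ is holomorphic for these $z$ and small $\varepsilon$.

Put $\gamma=\beta_p-V(p)$. The spectral decomposition of $T_2$ shows that $e^{-2n\gamma}Z(2n)$ converges. The limit is continuous in $\varepsilon$ and equals $1$ at $\varepsilon=0$. So for small $\varepsilon>0$ the abscissa of convergence in \eqref{LZ} is $\gamma$. The series there converges exactly when $\kappa(z,\varepsilon)<z$, and $\kappa$ is positive and decreasing in $z\ge0$. Therefore $\gamma=\kappa(\gamma,\varepsilon)$. Comparing powers of $\varepsilon$ gives \eqref{gammaq}.
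\qed

\subsection{Two scaling limits}

Let $\HH=\{x\in\R^q:\sum x_j=0\}$, with Euclidean norm $|x|$. Write $\bar x$ for the orthogonal projection of $x\in\R^q$ onto $\HH$. Then $\Lambda=\{\bar n:n\in\Z^q\}$ is a lattice of rank $q-1$. Let $g_t$ be the centered Gaussian density on $\HH$ with covariance $tI$. Put $|x|_*=\sum_{i<j}|x_i-x_j|$. For $x\in\HH$ and $\Re y_k>0$, define
\begin{equation}\label{Psi}
\Theta(x)=e^{-y_0|x|_*},\qquad\Psi_y(x)=\int(\Theta*\Theta)(x+\bar w)\prod_{j=1}^qf_y(dw_j).
\end{equation}
The function $\Psi_y$ is continuous, and $|\Psi_y(x)|\le Ce^{-\delta|x|}$ locally uniformly in $y$.

\begin{lemma}\label{Lem-S}
For each $\theta>0$, the function $\gamma_q$ extends holomorphically to $\Re\alpha>0$, $\Re y_k>0$. As $\theta\to\infty$, the function $\theta^{-2}\gamma_q(\zeta/\theta^2,y,\theta)$ converges to a positive constant multiple of
\begin{equation}\label{S}
S(\zeta,y)=\sum_{v\in\Lambda}\int_0^\infty e^{-\zeta t}(\Psi_y*g_t)(v)\,dt,
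\end{equation}
locally uniformly for $\Re\zeta>0$, $\Re y_k>0$.
\end{lemma}

The proof is in Appendix A. The second limit turns $S$ into a Dirichlet series. For $u=(u_0,\dots,u_d)$ and $\xi\in\HH$, let
\begin{align}
F_0(u_0,\xi)&=\sum_{\pi\in S_q}\prod_{j=1}^{q-1}\frac1{j(q-j)u_0-\xi_{\pi(1)}-\dots-\xi_{\pi(j)}},\label{F0}\\
F(u,\xi)&=F_0(u_0,\xi)^2\prod_{k=1}^d\prod_{j=1}^q\frac{u_k}{u_k-\xi_j}.\label{F}
\end{align}
For $\Re z>0$ and $\Im u_k>0$, define
\begin{equation}\label{D}
D(z,u)=\sum_{v\in\Lambda\setminus\{0\}}|v|^{q/2}\,F(u,v/|v|)\,e^{-|v|z}.
\end{equation}

\begin{lemma}\label{Lem-D}
The function $S^*=(-\partial_\zeta)^{q-1}S$ extends holomorphically to $\zeta\in\C\setminus(-\infty,0]$. There are real numbers $R_n\to\infty$ and nonzero complex constants $C_n$ such that
\[
C_n\,S^*\big(-R_n^2/2+iR_nz,\,-iR_nu\big)\longrightarrow D(z,u),
\]
locally uniformly for $\Re z>0$, $\Im u_k>0$.
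\end{lemma}

\begin{lemma}\label{Lem-O}
The partial derivatives of $D$, including $D$ itself, are algebraically independent over $\C$.
\end{lemma}

These two lemmas are proved in Appendices B and C.

\subsection{Nonexistence of a closed-form equation}

\noindent\textit{Proof of Theorem \ref{Thm-main}.}
(i) Suppose that $\beta_p\in\F_{m-1}$ near $c_0$. By analytic continuation this holds on all of $\Omega_N$. Consider the coefficient vector of \eqref{test} at $\varepsilon=0$. By Lemma \ref{Lem-exp}, $\beta_p$ is analytic in a full neighborhood of it. This neighborhood meets $\Omega_N$, so $\beta_p\in\F_{m-1}$ there as well.

By Lemma \ref{Lem-F}(ii), the function $\partial_\alpha^{q-1}\gamma_q$ is in $\F_{m-1}$. It is analytic on the connected set where $a$, $\theta$ and all $y_k$ are positive. The variables $(\alpha,y)$ number $d+2=m$. So by Lemma \ref{Lem-F}(v), its derivatives in these variables satisfy a nontrivial polynomial relation with constant coefficients. In other words, there is one integer $n$ such that
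\[
\partial_\alpha^{q-1}\gamma_q(\cdot,\cdot,\theta)\in\PP_n\quad\text{for all }\theta>0.
\]
Lemmas \ref{Lem-P} and \ref{Lem-S} now give $S^*\in\PP_n$. Lemmas \ref{Lem-P} and \ref{Lem-D} then give $D\in\PP_n$. This contradicts Lemma \ref{Lem-O}. The assertion about systems follows from Lemma \ref{Lem-F}(ii).

(ii) This follows from (i) and Lemma \ref{Lem-F}(iii).

(iii) The function $\tilde H(\lambda,A,B,\sigma)=H(A-\lambda I/p,\,e^{-\lambda/p}B,\,\sigma)$ is in $\F_{m-1}$. By \eqref{gauge}, it vanishes at $\lambda=\beta_p(c)$ for $c$ near $c_0$. So $\tilde H\equiv0$ by (ii), and hence $H\equiv0$.
\qed

Together with Section 3, this settles every pair $(N,p)$.

\begin{theorem}\label{Thm-class}
For integers $N,p\ge1$, the following are equivalent for the function $\beta_p$ on $\Omega_N$:
\begin{enumerate}
\item[\textnormal{(i)}] $N=1$ or $p\le2$;
\item[\textnormal{(ii)}] on some open set, $\beta_p$ is a root of a nontrivial elementary equation, or a component of a nonsingular solution of finitely many elementary equations;
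\item[\textnormal{(iii)}] $\beta_p\in\F_1$.
\end{enumerate}
\end{theorem}

\Proof
The deterministic characteristic equation and Propositions \ref{Prop-two} and \ref{Prop-scalar} show that (i) implies (ii). Lemma \ref{Lem-F} shows that (ii) implies (iii). If (i) fails, then $\F_1\subset\F_{m-1}$, and (iii) fails by Theorem \ref{Thm-main}.
\qed

Theorem \ref{Thm-main} concerns finite formulas that hold on an open set of cooperative coefficients. It does not exclude infinite expansions, numerical computation, or formulas for special subfamilies. We do not know whether the lower bound $\min\{N,p-1\}$ on the number of variables is sharp when it exceeds one. Formulas valid only in a noncooperative region, and the higher moments of the scalar equation with delayed noise, are not decided here.

\appendix

\section{Proof of Lemma \ref{Lem-S}}

\Proof
Let $\Re\alpha>0$, and let $y$ range over a compact subset of $\{\Re y_k>0\}$. By \eqref{unit}, the integral of $|G|$ over a unit interval is at most $C$, uniformly in $\theta$. So for $n\le q$, the configurations with $s_1=0$ and all $|s_j|,\tau_j\le L$ have mass at most $C(1+L)^{2n}$ with respect to $\prod|G(\tau_j)|\,ds\,d\tau$.

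By \eqref{U}, we have $\Re U(j)\le-\Re y_0$ for $1\le j<q$, and $U(q)=-\alpha$. Thus all the integrals in \eqref{gammaq} converge locally uniformly, which gives the holomorphic extension. Moreover, the configurations with $J<q$ everywhere contribute $O(1)$, uniformly in $\theta$ and $\alpha$. In particular $\Pi=O(1)$.

In the remaining configurations, $q$ intervals have a common point. Then $\chi/q!=\binom pq$. Since $J(t)(q-J(t))$ counts the pairs of intervals of which exactly one contains $t$,
\[
\int_\R U(J(t))\,dt=-y_0\big(|s|_*+|s+\tau|_*\big)-\frac\alpha q\sum_j\tau_j.
\]
We may integrate the exponential of the right-hand side over all configurations at a further cost $O(1)$. Indeed, if there is no common point, then $\min_j(s_j+\tau_j)<\max_js_j$. All $\tau_j$ and $|s_j|$ are then at most $|s|_*+|s+\tau|_*$, and the mass bound applies again. Integrating in $s$ and using $G\,dt=\nu_\theta*f_y$, we get
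\begin{equation}\label{A1}
\gamma_q=C_{p,q}\int\Psi_{y,\alpha}(\bar\tau)\,e^{-\alpha\sum\tau_j/q}\prod_{j=1}^q\nu_\theta(d\tau_j)+O(1).
\end{equation}
Here $C_{p,q}>0$, and $\Psi_{y,\alpha}$ is defined by \eqref{Psi} with $f_y(dw)$ replaced by $e^{-\alpha w/q}f_y(dw)$. We have $|\Psi_{y,\alpha}(x)|\le Ce^{-\delta|x|}$, and $\Psi_{y,\alpha}\to\Psi_y$ uniformly as $\alpha\to0$.

Now put $\alpha=\zeta/\theta^2$ with $\theta\ge1$, and insert \eqref{renewal}. The indices $n\in\Z_{\ge0}^q$ correspond bijectively to the pairs $(\min_jn_j,\bar n)\in\Z_{\ge0}\times\Lambda$. So the integral in \eqref{A1}, divided by $\theta^2$, equals
\begin{equation}\label{A2}
\sum_{v\in\Lambda}\int_0^\infty E\Big[\Psi_{y,\alpha}(\bar\tau)\,e^{-\alpha\sum\tau_j/q}\Big]dt.
\end{equation}
In this formula $\min_jn_j=\lfloor\theta^2t\rfloor$, $\bar n=v$, and $\tau_j=n_j+\Gamma^{(j)}_{n_j+1}/\theta$ with independent copies $\Gamma^{(j)}$. Write
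\[
\bar\tau=(1+1/\theta)v+\bar\eta,\qquad\eta_j=\big(\Gamma^{(j)}_{n_j+1}-n_j-1\big)/\theta.
\]
Fix $v$ and $t>0$. By the central limit theorem, $\bar\eta$ converges in law to the Gaussian with density $g_t$. Also $\alpha\sum\tau_j/q\to\zeta t$ in probability. So the expectation in \eqref{A2} tends to $e^{-\zeta t}(\Psi_y*g_t)(v)$.

It remains to find a majorant. Since $n_j\le\theta^2t+C|v|$ and $E|\Gamma_n-n|^{2q}\le Cn^q$,
\[
E(1+|\bar\eta|)^{2q}\le C(1+t)^q(1+|v|)^q.
\]
Furthermore $1+|v|\le(1+|\bar\tau|)(1+|\bar\eta|)$ and $|\Psi_{y,\alpha}(\bar\tau)|\le C(1+|\bar\tau|)^{-2q}$. So the modulus of the expectation is at most
\[
C\,e^{-(t-1)\Re\zeta}(1+t)^q(1+|v|)^{-q}.
\]
This is integrable in $t$, and summable in $v$ because $\Lambda$ has rank $q-1$. Dominated convergence gives the limit \eqref{S}. The bound is locally uniform in $(\zeta,y)$, so the convergence is locally uniform by Vitali's theorem.
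\qed

\section{Proof of Lemma \ref{Lem-D}}

\Proof
Let $\mathcal K(w)=w^{(q+1)/2}K_{(q+1)/2}(w)$, where $K_\nu$ is the modified Bessel function. We use the following standard facts \cite{Watson}. For $s>0$ and $r\ge0$,
\[
\int_0^\infty t^{(q-1)/2}e^{-s^2t/2-r^2/(2t)}dt=2s^{-q-1}\mathcal K(sr).
\]
The function $\mathcal K$ is holomorphic for $\Re w>0$ and continuous for $\Re w\ge0$. In the closed half-plane,
\begin{equation}\label{B1}
\mathcal K(w)\sim\sqrt{\pi/2}\;w^{q/2}e^{-w}\quad(|w|\to\infty),\qquad|\mathcal K(w)|\le C(1+|w|)^{q/2}e^{-\Re w}.
\end{equation}
Differentiating \eqref{S}, we obtain
\[
S^*(\zeta,y)=Cs^{-q-1}\sum_{v\in\Lambda}\int_\HH\Psi_y(x)\,\mathcal K(s|v-x|)\,dx,\qquad s=\sqrt{2\zeta}.
\]
By \eqref{B1} this converges locally uniformly for $\Re s>0$, which gives the extension.

Definition \eqref{Psi} shows that $\Psi_{Ry}(x)=R^{1-q}\Psi_y(Rx)$ for $R>0$. Therefore
\begin{equation}\label{B2}
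S^*(\zeta,Ry)=CR^{2-2q}s^{-q-1}\sum_{v\in\Lambda}\int_\HH\Psi_y(x)\,\mathcal K(s|v-x/R|)\,dx.
\end{equation}
Take $\zeta=-R^2/2+iRz$, with $z$ in a compact subset of $\{\Re z>0\}$. Then $s=iR+z+O(1/R)$. By Dirichlet's approximation theorem and a diagonal argument, there is a sequence $R=R_n\to\infty$ along which $e^{iR|v|}\to1$ for every $v\in\Lambda$.

For fixed $v\ne0$ and $x$, put $\xi=v/|v|$. Then
\[
s|v-x/R|=iR|v|+z|v|-i\langle\xi,x\rangle+o(1),
\]
and hence
\[
(iR)^{-q/2}\mathcal K(s|v-x/R|)\longrightarrow\sqrt{\pi/2}\;|v|^{q/2}e^{-|v|z}e^{i\langle\xi,x\rangle}.
\]
For $v=0$ the limit is zero. By \eqref{B1}, the left-hand side is bounded by $C(1+|v|+|x|)^{q/2}e^{-\delta|v|+\delta|x|/R}$. Since $\Psi_y$ decays exponentially, dominated convergence and Vitali's theorem apply. Suitable nonzero multiples of \eqref{B2} therefore converge locally uniformly to
\[
\sum_{v\ne0}|v|^{q/2}\,\hat\Psi_y(v/|v|)\,e^{-|v|z},\qquad\hat\Psi_y(\xi)=\int_\HH\Psi_y(x)e^{i\langle\xi,x\rangle}dx.
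\]

From \eqref{Psi},
\[
\hat\Psi_y(\xi)=\hat\Theta(\xi)^2\prod_{k=1}^d\prod_{j=1}^q\frac{y_k}{y_k+i\xi_j}.
\]
To compute $\hat\Theta$, use the gaps $l_j=x_{\pi(j+1)}-x_{\pi(j)}$ as coordinates on the chamber $x_{\pi(1)}\le\dots\le x_{\pi(q)}$. There
\[
|x|_*=\sum_jj(q-j)l_j,\qquad\langle\xi,x\rangle=-\sum_j(\xi_{\pi(1)}+\dots+\xi_{\pi(j)})l_j.
\]
It follows that
\[
\hat\Theta(\xi)=C\sum_{\pi\in S_q}\prod_{j=1}^{q-1}\frac1{j(q-j)y_0+i(\xi_{\pi(1)}+\dots+\xi_{\pi(j)})}.
\]
With $y=-iu$, the function $\hat\Psi_y(\xi)$ is a nonzero constant multiple of $F(u,\xi)$.
\qed

\section{Proof of Lemma \ref{Lem-O}}

\Proof
Group the terms of \eqref{D} by length:
\[
D=\sum_\rho D_\rho(u)e^{-\rho z},\qquad D_\rho(u)=\rho^{q/2}\sum_{|v|=\rho}F(u,v/\rho)\in\C(u).
\]
Suppose that the derivatives of $D$ satisfy a nontrivial polynomial relation $P[D]=0$. We shall derive a linear differential equation for many of the $D_\rho$, and show that their poles are incompatible with it.

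\medskip\noindent\textit{Step 1. Linearization.}
Choose $P$ of least total degree. Then some first partial derivative of the polynomial $P$ does not vanish at $D$. Polynomials in the derivatives of $D$ are absolutely convergent Dirichlet series with coefficients in $\C(u)$. Their exponents lie in the discrete semigroup generated by $0$ and the lengths $|v|$, and their coefficients are unique. So the linearization of $P$ at $D$ has the form
\[
e^{-\rho_0z}L(u,\partial_u,-\partial_z)+\text{terms with larger exponents},
\]
where $L$ is a nonzero linear differential operator with coefficients in $\C(u)$.

For $n\in\Z^q$, the number
\[
Q(n):=q|\bar n|^2=\sum_{i<j}(n_i-n_j)^2
\]
is an integer. Call a length $\rho=|v|$ \emph{admissible} if $\rho>\rho_0$ and $q\rho^2$ is squarefree. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ \cite{Besicovitch}. So an admissible $\rho$ is not in the rational span of the smaller lengths.

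Let $\rho$ be admissible, and let $D_<$ be the part of $D$ with exponents less than $\rho$. Expand $P[D_<]$ about $D$ by Taylor's formula. The nonlinear terms have exponents at least $2\rho>\rho_0+\rho$. Hence the coefficient of $e^{-(\rho_0+\rho)z}$ in $P[D_<]$ is $-L(u,\partial_u,\rho)D_\rho$. On the other hand, $\rho_0$ and all exponents of $P[D_<]$ lie in the span of the lengths less than $\rho$. So $\rho_0+\rho$ does not occur, and
\begin{equation}\label{C1}
L(u,\partial_u,\rho)D_\rho=0\quad\text{for every admissible }\rho.
\end{equation}
Clear denominators, so that $L$ has polynomial coefficients. Let $r$ be its order in $\partial_u$. Fix a nonzero polynomial $l(u,\rho)$ that is the coefficient of some derivative of order $r$.

\medskip\noindent\textit{Step 2. Poles that do not cancel.}
The rational function $F_0$ is homogeneous of negative degree in $(u_0,\xi)$. It is nonzero, as one sees at $\xi=0$. So its reduced denominator contains a factor
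\[
|\mathcal I|(q-|\mathcal I|)u_0-\sum_{j\in\mathcal I}\xi_j,\qquad\emptyset\ne\mathcal I\subsetneq\{1,\dots,q\}.
\]
By the symmetry of $F_0$ in $\xi$, we may assume that $q\in\mathcal I$ and $q-1\notin\mathcal I$. Define
\[
u^*(\xi)=\Big(\frac{\sum_{j\in\mathcal I}\xi_j}{|\mathcal I|(q-|\mathcal I|)},\ \xi_1,\dots,\xi_d\Big).
\]
By the choice of $\mathcal I$, this is a linear surjection from $\HH$ onto $\R^{d+1}$. For $\xi$ outside the zero set of a nonzero homogeneous polynomial on $\HH$, the function $F_0(\cdot,\xi)$ has a pole at $u_0^*(\xi)$.

We choose a nonempty open subset $\mathcal O$ of the unit sphere of $\HH$ that avoids this zero set. If $d\ge1$, we take it close to a point with
\[
\xi_1<\dots<\xi_d<0<\xi_{d+1}=\xi_{d+2}=\xi_{d+3}.
\]
Then $\xi_1,\dots,\xi_d$ are distinct and negative on $\mathcal O$. Moreover, if a unit vector $\xi'\in\HH$ shares its first $d$ coordinates with $\xi\in\mathcal O$, then its last three coordinates are positive. This is because they have the same sum and the same sum of squares as the nearly equal last three coordinates of $\xi$.

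Let $v\in\Lambda$ have length $\rho$ and direction $\xi\in\mathcal O$, and put $w=u-u^*(\xi)$. Each term $F(u,\xi')$ of $D_\rho$ is a product of rational functions of the single variables $u_k$. So it has a Laurent expansion in $w$. Call a monomial \emph{polar} if all $d+1$ of its exponents are negative. We claim that $D_\rho$ contains a polar monomial.

A term $F(u,\xi')$ can contain polar monomials only if $\xi_1,\dots,\xi_d$ occur among the coordinates of $\xi'$. As $F$ is symmetric, we may then assume that $\xi'_k=\xi_k$ for $k\le d$. For $1\le k\le d$, the pole in $u_k$ is simple, with residue
\[
\xi_k^q\prod_{j\ne k}(\xi_k-\xi'_j)^{-1}.
\]
By the choice of $\mathcal O$, this residue is nonzero and its sign does not depend on $\xi'$. The factor $F_0(u_0,\xi')^2$ is the square of a real rational function, so its leading Laurent coefficient at the real point $u_0^*(\xi)$ is positive. Among these terms, those with the highest pole order in $u_0$ therefore cannot cancel. That order is positive, because of the term $\xi'=\xi$. This proves the claim.

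\medskip\noindent\textit{Step 3. The poles are zeros of $l$.}
Assume in addition that $\rho$ is admissible. Laurent series without polar monomials are preserved by differentiation and by multiplication by polynomials. So the polar part of $LD_\rho$ depends only on the polar part of $D_\rho$.

Put $\Delta=(w_0\cdots w_d)^{-1}$. The map $Y\mapsto Y(\partial_u)\Delta$ is a bijection from polynomials to polar parts. By Step 2, the polar part of $D_\rho$ is $Y(\partial_u)\Delta$ with $Y\ne0$. Let $Y_{\rm top}$ be the homogeneous part of $Y$ of highest degree, and let $L_r$ be the part of $L$ of order $r$ in $\partial_u$. The polar terms of total degree $-(d+1)-r-\deg Y$ in \eqref{C1} give
\[
L_r(u^*(\xi),\partial_u,\rho)\,Y_{\rm top}(\partial_u)\Delta=0.
\]
Hence $L_r(u^*(\xi),\cdot,\rho)$ is the zero polynomial. In particular,
\begin{equation}\label{C2}
l\big(u^*(v/|v|),|v|\big)=0\quad\text{if $v\in\Lambda$, $v/|v|\in\mathcal O$ and $|v|$ is admissible}.
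\end{equation}

\medskip\noindent\textit{Step 4. There are too many such zeros.}
We use the following classical fact \cite{Ricci}. Let an integer quadratic polynomial be irreducible over $\mathbb Q$, and suppose that no square of a prime divides all its values. Then it takes squarefree values at infinitely many positive integers.

Let $n\in\Z^q$ be such that $\xi=\bar n/|\bar n|\in\mathcal O$. The values
\[
Q(1,0,\dots,0)=q-1,\qquad Q(1,-1,0,\dots,0)=2q
\]
have no common square factor greater than $1$. By the Chinese remainder theorem, there is $n'\in\Z^q$ with $\varpi^2\nmid Q(n')$ for every prime $\varpi$ dividing $2Q(n)$. Since $\dim\HH\ge2$, we can also arrange that $\bar n'$ is not a multiple of $\bar n$.

The quadratic polynomial $k\mapsto Q(n'+kn)$ then has no real root, so it is irreducible. Modulo a prime not dividing $2Q(n)$ it has at most two roots. Thus no square of a prime divides all its values. It follows that $v_k=\bar n'+k\bar n$ has admissible length for infinitely many $k\ge1$. Also $|v_k|\to\infty$ and $v_k/|v_k|\to\xi$.

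Let $l_0(u)\ne0$ be the leading coefficient of $l$ as a polynomial in $\rho$. Apply \eqref{C2} to these $v_k$, divide by the highest power of $|v_k|$, and let $k\to\infty$. This gives $l_0(u^*(\xi))=0$. Lattice directions are dense, so $l_0$ vanishes on $u^*(\mathcal O)$.

Finally, $u^*$ is a linear surjection from a space of dimension $d+2$ onto $\R^{d+1}$. It therefore maps the open subset $\mathcal O$ of the unit sphere onto a set with nonempty interior. Thus $l_0=0$, a contradiction.
\qed

\begin{thebibliography}{99}

\bibitem{AL} J. A. D. Appleby and E. Lawless, Mean square asymptotic stability characterisation of perturbed linear stochastic functional differential equations, Appl. Numer. Math., {\bf 200} (2024) 80--109.

\bibitem{AMR} J. A. D. Appleby, X. Mao and M. Riedle, Geometric Brownian motion with delay: mean square characterisation, Proc. Amer. Math. Soc., {\bf 137} (2009) 339--348.

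\bibitem{AT} J. A. D. Appleby and W. Tai, Mean-square stability of multidimensional stochastic differential equations with delayed diffusion, arXiv:2611.41575.

\bibitem{Bao} Z. Bao, J. Tang, Y. Shen and W. Liu, Equivalence of $p$th moment stability between stochastic differential delay equations and their numerical methods, arXiv:1907.13099.

\bibitem{Besicovitch} A. S. Besicovitch, On the linear independence of fractional powers of integers, J. London Math. Soc., {\bf 15} (1940) 3--6.

\bibitem{BC} A. Borodin and I. Corwin, Macdonald processes, Probab. Theory Related Fields, {\bf 158} (2014) 225--400.

\bibitem{BD} \'E. Brunet and B. Derrida, Probability distribution of the free energy of a directed polymer in a random medium, Phys. Rev. E, {\bf 61} (2000) 6789--6801.

\bibitem{Deimling} K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

\bibitem{GP} G. Giacomelli and A. Politi, Relationship between delayed and spatially extended dynamical systems, Phys. Rev. Lett., {\bf 76} (1996) 2686--2689.

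\bibitem{Hilbert} D. Hilbert, Mathematical problems, Bull. Amer. Math. Soc., {\bf 8} (1902) 437--479.

\bibitem{ID} Z. Iklodi and H. Dankowicz, paper on algebraic conditions for second-moment stability boundaries, as described in \cite{AT} (reference 13 there).

\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.

\bibitem{Kharitonov} V. L. Kharitonov, Time-Delay Systems: Lyapunov Functionals and Matrices, Birkh\"auser, 2013.

\bibitem{Kolchin} E. R. Kolchin, Differential Algebra and Algebraic Groups, Academic Press, New York, 1973.

\bibitem{KM} U. K\"uchler and B. Mensch, Langevins stochastic differential equation extended by a time-delayed term, Stochastics Stochastics Rep., {\bf 40} (1992) 23--42.

\bibitem{LeiM} J. Lei and M. C. Mackey, Stochastic differential delay equation, moment stability, and application to hematopoietic stem cell regulation system, SIAM J. Appl. Math., {\bf 67} (2007) 387--407.

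\bibitem{LL} E. H. Lieb and W. Liniger, Exact analysis of an interacting Bose gas. I, Phys. Rev., {\bf 130} (1963) 1605--1616.

\bibitem{Mackey95} M. C. Mackey and I. G. Nechaeva, Solution moment stability in stochastic differential delay equations, Phys. Rev. E, {\bf 52} (1995) 3366--3376.

\bibitem{Mao} X. Mao, Stochastic Differential Equations and Their Applications, Horwood, Chichester, 1997.

\bibitem{Mohammed} S.-E. A. Mohammed, Stochastic Functional Differential Equations, Pitman, Boston, 1984.

\bibitem{OY} N. O'Connell and M. Yor, Brownian analogues of Burke's theorem, Stochastic Process. Appl., {\bf 96} (2001) 285--304.

\bibitem{Ostrowski} A. Ostrowski, \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z., {\bf 8} (1920) 241--298. English translation by E. C. Hansen, Y. Stone and J. Wolfson, arXiv:2211.02088.

\bibitem{Ricci} G. Ricci, Ricerche aritmetiche sui polinomi, Rend. Circ. Mat. Palermo, {\bf 57} (1933) 433--475.

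\bibitem{WLL} Z. Wang, X. Li and J. Lei, Second moment boundedness of linear stochastic delay differential equations, arXiv:1210.2809.

\bibitem{Watson} G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

\bibitem{YY} C. N. Yang and C. P. Yang, Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction, J. Math. Phys., {\bf 10} (1969) 1115--1122.

\end{thebibliography}

\end{document}
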